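# Limiting Moments and Critical Heights for an Ensemble of Random Decision Trees on Uniform Binary Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract** An ensemble of random decision trees picks its attributes without looking at the data, which makes the height $h$ of the trees its main design choice. In this paper we ask whether more data can make up for short trees. We consider $d$ independent uniform binary attributes and two equally likely classes that depend on a fixed number of them, the lowest interaction being of order $k$. Each tree casts one vote, and tied or empty leaves abstain. As $d$, $h$ and the sample size grow with $h=O(\sqrt d)$, we find the limit of every moment of the generalization error. With infinitely many trees there is a critical height $2k\log_2(d/\log d)+O(1)$. If $h$ is below it by a growing margin, the error tends to $1/2$ however fast the sample grows. For a noisy parity of $k$ attributes and large samples, the limiting error at the critical height is either the Bayes error or $1/2$, each with positive probability, so the variance does not vanish. For the same target, the infinite ensemble needs the least data at $h\sim\sqrt{kd}$.

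**Keywords** random decision trees, moments, tree height

## 1 Introduction

An ensemble of random decision trees [12] is a random forest [7] in which every node splits on an attribute drawn at random. It is cheap to build, since no splitting criterion is evaluated. Following the methodology of [10], Dhurandhar [9] studied the version in which the trees have a fixed height $h$ and take a majority vote. He bounded the first two moments of its generalization error ($GE$) over all samples of size $N$. The difficulty he points out is that trees which are built independently are still correlated, because they read the same sample.

One might expect this correlation to become harmless as $N$ grows. The variance of $GE$ would then vanish, and any height sufficient to express the target would be sufficient to learn it. We show that both expectations fail when most attributes are irrelevant. A leaf that carries no information still casts a full vote, and all such leaves lean slightly towards the class that happens to be more frequent in the sample. This lean is of order $2^{-h/2}$ however large $N$ is. The informative leaves must outvote it.

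Earlier analyses do not capture this effect. The bounds in [7, 9, 4] are one-sided, the consistency results in [2] keep the dimension fixed, and [15] studies the effect of a finite number of voters. In growing dimension, [19] proves exponential lower bounds for learning parities with forests under squared loss, whereas here only the sign of the vote matters. The failure results in [17] keep the sample size fixed, and [14] analyzes votes over single attributes, most of which are irrelevant.

The work closest to ours in technique concerns kernels. Breiman [6] related random trees to a kernel. Kernel sums in high dimension pass from a Gaussian regime to regimes ruled by a few points [1, 3, 21], and our tall trees go through the same transitions. The critical height, however, comes from the vote inside each leaf, which a kernel sum does not have.

To summarize, for uniform binary attributes and a balanced target that depends on a fixed number of them, we replace bounds on two moments by the limits of all moments. These show that the height must be logarithmic in $d$ even with unlimited data and trees. For noisy parities we also show how far tuning the voting cutoff can lower this barrier, and we find the height at which the infinite ensemble needs the least data. To our knowledge the limit law, the barrier and the best height are new.

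Section 2 fixes the model and analyzes one and two leaves. Section 3 states and derives the results. Section 4 evaluates the limits numerically, and Section 5 discusses what remains open.

**Table 1** Notation used in the paper.

| Symbol | Meaning |
|---|---|
| $d,h,N,T$ | Number of attributes, height, sample size, number of trees |
| $J,\ k$ | Relevant attributes, lowest order of interaction |
| $S$ | Set of attributes on a path |
| $p=2^{-h},\ \lambda=Np,\ \mu=\min(1,\lambda)$ | Mass of a leaf, its mean count, the count capped at 1 |
| $w=(h/d)^k$ | Approximate fraction of paths containing $k$ given attributes |
| $c=h^2/d$ | Mean number of attributes shared by two paths |
| $\Delta=h-2k\log_2(d/h)$ | Excess over the critical height; $2^\Delta=2^hw^2$ |
| $\Phi$ | Standard normal distribution function |

## 2 Preliminaries

In this section we describe the ensemble and the data, and then collect the facts about leaves that we need. Limits are taken as $d\to\infty$. The constants in $C$, $O(\cdot)$ and $\asymp$ may depend on the target, but not on $d,h,N,T$ or the input. We write $\|\cdot\|$ for the $L^2$ norm.

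### 2.1 Ensemble of Random Decision Trees

We use the algorithm of [9]. In each of $T$ independent trees, every node at depth less than $h$ independently draws a uniform attribute from those its ancestors have not used. The set $S$ of attributes on the path of an input $x$ is thus a uniform set of size $h$. For an i.i.d. sample $(X_i,Y_i)_{i\le N}$ with labels $\pm1$, put

$$e_i^S=Y_i\,\mathbf 1[X_i\text{ agrees with }x\text{ on }S],\qquad W_S=\sum_i e_i^S,\qquad g_S(x)=\operatorname{sgn}W_S .$$

The tree votes $g_S(x)$. As in equation 4 of [9], a leaf supports a class only if that class has the strictly larger count, so we take $\operatorname{sgn}0=0$.

Let $V_T(x)$ be the average of the $T$ votes. For $T=\infty$ it is $V(x)=\operatorname{avg}_S g_S(x)$. The ensemble predicts the sign of $V_T(x)$ and tosses a fair coin if it is zero.

### 2.2 Data Distribution and Generic Expressions

The input $X$ is uniform on $\{-1,1\}^d$. The function $\eta(x)=E[Y\mid X=x]$ is a fixed nonzero function of a fixed set $J$ of $r$ attributes, and $E\eta=0$. With $\chi_A(x)=\prod_{j\in A}x_j$, write $\eta=\sum_{A\subseteq J}\hat\eta(A)\chi_A$. Let $k\ge1$ be the least size of a set $A$ with $\hat\eta(A)\ne0$.

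The *parity target* is $\eta=\theta\chi_J$ with $|J|=k$ and $0<\theta\le1$. Its Bayes error is $(1-\theta)/2$. For $k=1$ the label is simply a noisy copy of one attribute.

We have $1-2GE=E_X[\eta(X)\operatorname{sgn}V_T(X)]$. As in [10, 9], a moment of order $m$ therefore involves $m$ independent uniform inputs $x^1,\dots,x^m$:

$$E[(1-2GE)^m]=E\prod_{j=1}^m\eta(x^j)\operatorname{sgn}V_T(x^j).\tag{1}$$

### 2.3 Expressions for One and Two Leaves

Let $\eta_S(x)=\sum_{A\subseteq S\cap J}\hat\eta(A)\chi_A(x)$ be the mean label in the leaf. Then $W_S$ is distributed as $W(\eta_S(x))$. Here $W(t)$ is a sum of $N$ independent terms that equal $\pm1$ with probabilities $p(1\pm t)/2$ and are zero otherwise. Let $W'$ be $W(0)$ with one term removed, and define

$$\psi(t)=E\operatorname{sgn}W(t),\quad \nu=P[W(0)\ne0],\quad a=E\operatorname{sgn}(W'+1),\quad \sigma=ap\sqrt N .$$

**Lemma 1** *The function $\psi$ is odd, $|\psi|\le\mu$, and $Eg_S^2\le\mu$. For fixed $t\in(0,1]$,*
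$$\psi(t)\asymp\nu\asymp\mu,\qquad a\asymp(1+\lambda)^{-1/2},\qquad\sigma^2\asymp p\mu.$$
*If $\lambda\to0$, then $\psi(t)\sim\lambda t$ and $a\to1$. If $\lambda\to\infty$, then $\psi(t)\to1$ and $\sigma^2\sim2p/\pi$.*

*Proof* Let $n$ be the number of nonzero terms. Then $P[n\ge1]$ is at most $\mu$ and is of order $\mu$. Given $n\ge1$, the probability that $W(0)\neq0$ is at least $1/2$, and the expected sign of $W(t)$ is at least $t$. This expected sign equals $t$ for $n=1$ and tends to 1 as $n\to\infty$. These facts give the claims about $\psi$, $g_S$ and $\nu$.

By symmetry, $a=P[W'\in\{0,1\}]=E\big[\binom n{\lfloor n/2\rfloor}2^{-n}\big]$ with $n\sim\mathrm{Bin}(N-1,p)$. The integrand is of order $(1+n)^{-1/2}$ and is asymptotic to $\sqrt{2/(\pi n)}$. Jensen's inequality gives the lower bound on $a$. The bound $E(1+n)^{-1}\le1/\lambda$ gives the upper bound, and also the uniform integrability needed when $\lambda\to\infty$. ∎

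We use the orthogonal (Hoeffding) decomposition of a function of independent variables [18, Ch. 8]. Write $g_S=Eg_S+L_S+R_S$, where $L_S$ is the part of order one and $R_S$ collects the higher orders.

If the leaf holds $n$ points, then $(g_S-W_S)^2\le n(n-1)$. Since $g_S-W_S$ is an integer, and $Eg_S+L_S$ is the best additive approximation of $g_S$, we get

$$E|g_S-W_S|\le E(g_S-W_S)^2\le\lambda^2,\qquad\|R_S\|\le\mu.\tag{2}$$

The next lemma applies the standard tensorization of maximal correlation (see [16]) to two leaves.

**Lemma 2** *Let $I=|S\cap S'|$. Let $F$ and $F'$ be centered functions of $(e_i^S)_i$ and $(e_i^{S'})_i$ respectively. Then $|EFF'|\le C2^Ip\,\|F\|\|F'\|$. If they have no part of order one, then $|EFF'|\le C4^Ip^2\|F\|\|F'\|$.*

*Proof* First take one datapoint and functions $f(e^S)$, $f'(e^{S'})$, shifted so that they vanish at 0. Then $(Ef)^2\le p\|f\|^2$, so $\operatorname{Var}f\ge\|f\|^2/2$.

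The numbers $\eta_S(x)$ range over a fixed finite set. Each of $P[e^S=\pm1]$ is therefore either zero or at least $p/C$, and so $|f|\le\sqrt{C/p}\,\|f\|$ almost surely. The same holds for $f'$. The two leaves intersect in a set of mass $2^Ip^2$. It follows that the correlation of $f$ and $f'$ is at most $\varrho=\min(1,C2^Ip)$ in absolute value.

Thus conditional expectation given $e^S$ fixes constants and has norm at most $\varrho$ on centered functions of $e^{S'}$. Its $N$-fold tensor power preserves the orthogonal decomposition and has norm at most $\varrho^j$ on order $j$. ∎

Finally, let $S,S'$ be independent paths, and let $w_j=\binom hj/\binom dj\le(h/d)^j$. Since $E\binom Ij=\binom hjw_j$, we have for $z\ge1$

$$Ez^I=\sum_j(z-1)^j\binom hjw_j=\sum_A(z-1)^{|A|}w_{|A|}^2\le\big(1+(z-1)h/d\big)^h.\tag{3}$$

Put $v=E2^I-1$. If $h\to\infty$ and $c=O(1)$, then comparing terms with the exponential series gives

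$$v\sim e^c-1\asymp c,\qquad E4^I-1=O(c).\tag{4}$$

## 3 Characterizing the Error of the Ensemble

We first explain why the obvious large-sample approximation is wrong. We then state the results and derive them.

### 3.1 Straightforward Approximation

Take the parity target and replace the sample by the underlying distribution. Paths that contain $J$ vote correctly, and all other paths tie. This suggests that height $k$ is enough for large $N$. The conclusion is right if the trees average their leaf frequencies, by the law of large numbers with $d$ fixed.

It is wrong for votes, because the sign is discontinuous at a tie. The count difference in an uninformative leaf is small relative to $N$, but it is rarely zero. Two such differences have correlation $2^{-h}$ even when their paths share no attribute. The informative fraction $w$ must therefore be compared with $2^{-h/2}$, which is what $\Delta$ does.

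### 3.2 Main Results

For $A\subseteq J$ with $|A|=k$, define the signal $s_A=w\,\psi(\hat\eta(A))/\sigma$. Put $s=\max_A|s_A|$ and $\tau=\nu/(T\sigma^2)$. By Lemma 1,

$$s\asymp w\sqrt{\min(N,2^h)},\qquad\tau\asymp2^h/T.\tag{5}$$

For the parity target,

$$s\sim\theta w\sqrt N\ \text{ if }\lambda\to0,\qquad s\sim\sqrt{\pi/2}\;2^{\Delta/2}\ \text{ if }\lambda\to\infty.\tag{6}$$

**Theorem 1** *In the model of Section 2, let $d,h,N\to\infty$, with $T=\infty$ allowed. Suppose that $c$, $\tau$ and all $s_A$ have finite limits $\bar c,\bar\tau,\bar s_A$. Let $b=(e^{\bar c}-1+\bar\tau)^{1/2}$, and let $G,G'$ be standard normal, independent of each other and of $X$. Then, in distribution and in every moment,*

$$GE\to\frac12-\frac12E\Big[\eta(X)\operatorname{sgn}\Big(\sum_A\bar s_A\chi_A(X)+G+bG'\Big)\,\Big|\,G\Big].$$

*For the parity target the limit is*

$$\frac{1-\theta}2+\frac\theta2\Big[\Phi\Big(\frac{G-\bar s}b\Big)+\Phi\Big(\frac{-G-\bar s}b\Big)\Big],\tag{7}$$

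*where the bracket is read as $\mathbf 1[|G|>\bar s]$ if $b=0$. Its mean is $\frac{1-\theta}2+\theta\,\Phi(-\bar s/\sqrt{1+b^2})$. If instead $s\to\infty$ for this target, $GE$ tends to the Bayes error.*

**Corollary 1** *Let $T=\infty$ and $N\to\infty$.*

*(a) If $\Delta\to-\infty$, then with probability tending to one the ensemble assigns a random input to the class that is more frequent in the sample. Hence $GE\to1/2$ in probability, however fast $N$ grows.*

*(b) For the parity target, let $\Delta\to\bar\Delta\in\mathbb R$ and $N/2^h\to\infty$, and put $q=2\Phi(-\sqrt{\pi/2}\,2^{\bar\Delta/2})$. The limit of $GE$ equals $1/2$ with probability $q$ and the Bayes error otherwise. Its variance is $\theta^2q(1-q)/4$.*

The equation $\Delta=0$ gives $h=2k\log_2(d/\log d)+O(1)$. Since the failure comes from a lean shared by all inputs, one may try to predict $\operatorname{sgn}(V(x)-t)$ with a tuned cutoff $t$. Let $GE^*$ be the infimum of the error over all $t$, so that $t$ may depend on both the sample and the target.

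**Theorem 2** *Take the parity target, $T=\infty$, $h,N\to\infty$ and $c=O(1)$. If $s/\sqrt{e^c-1}\to u\in[0,\infty]$, then $GE^*\to\frac{1-\theta}2+\theta\,\Phi(-u)$ in probability.*

By (5), $u=0$ for every growth rate of $N$ when $2^hh^{2k-2}=o(d^{2k-1})$. The best cutoff thus lowers the barrier only to $(2k-1)\log_2d-(2k-2)\log_2\log d+O(1)$.

For the parity target and $T=\infty$, let $\operatorname{err}(N)$ be the probability that the prediction differs from $\chi_J(X)$. Thus $E[GE]=\frac{1-\theta}2+\theta\operatorname{err}(N)$. For fixed $\varepsilon\in(0,1/2)$, let $N_\varepsilon(h)$ be the least $n$ such that $\operatorname{err}(N)\le\varepsilon$ for all $N\ge n$, or $\infty$ if there is none. Put $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$ and

$$\Lambda(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho).$$

**Theorem 3** *For the parity target and $T=\infty$ the following hold.*

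*(a) If $\Delta\to-\infty$, then $N_\varepsilon=\infty$ for all large $d$.*

*(b) If $\Delta\to\infty$ and $c=O(1)$, then $N_\varepsilon\sim(z_\varepsilon/\theta)^2(d/h)^{2k}e^{h^2/d}$.*

*(c) If $c\to\infty$ and $c/\log d\to\gamma<\infty$, then $N_\varepsilon/d^k\to\infty$ and $N_\varepsilon=d^{\varphi(\gamma)+o(1)}$. Here $\varphi(\gamma)=k+\gamma$ for $\gamma\le k$, and $\varphi(\gamma)=(\sqrt k+\sqrt\gamma)^2/2$ for $\gamma\ge k$.*

*(d) If $c/\log d\to\infty$, then $N_\varepsilon$ grows faster than every power of $d$. If also $h/d\le\rho_0<1$, then for every $\delta>0$ there is $\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$ and all large $d$, $\log N_\varepsilon$ lies between $(1-\delta)d\Lambda(h/d)$ and $(1+\delta)d\Lambda(h/d)$.*

*Consequently,*
$$\min_{1\le h\le d}N_\varepsilon(h)\sim(z_\varepsilon/\theta)^2(ed/k)^k,$$
*and every minimizing height satisfies $h\sim\sqrt{kd}$.*

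There are three elements in the derivation.

1. Each vote is a nonlinear function of the sample, but averaging over paths suppresses the nonlinear part.
2. The linear part splits into the class imbalance of the sample, which gives $G$, and a term that varies with the input.
3. Drawing finitely many trees adds further noise that varies with the input. Together with the previous term it gives $bG'$.

### 3.3 Derivation of the Limiting Moments

In Lemmas 3–5 we assume $h,N\to\infty$ and $c=O(1)$. In particular $p/\mu\to0$.

**Linearizing the Vote:** The kernel of the trees is

$$K(x',x)=2^hP_S[x'\text{ agrees with }x\text{ on }S]=\sum_Aw_{|A|}\chi_A(x')\chi_A(x).$$

The second form follows by expanding $\prod_{j\in S}(1+x_jx_j')$. Let $G_0=N^{-1/2}\sum_iY_i$. Let $H(x)$ be $N^{-1/2}\sum_iY_i(K(X_i,x)-1)$ minus its mean.

**Lemma 3** *There is a random variable $B$, not depending on $x$, with $EB^2=O(p)$, such that uniformly in $x$*

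$$V(x)/\sigma=\sum_As_A\chi_A(x)+o(s)+G_0+B+H(x)+\mathcal E(x),\qquad E\,\mathcal E(x)^2=o(c).$$

*Proof* We have $Eg_S=\psi(\eta_S(x))$, which is zero if $|S\cap J|<k$. For $|A|=k$, the event $S\cap J=A$ has probability $(1+o(1))w$, and on it $Eg_S=\psi(\hat\eta(A))\chi_A(x)$. The event $|S\cap J|>k$ has probability $o(w)$. Since $s\asymp w\mu/\sigma$, the mean of $V(x)/\sigma$ gives the first two terms.

Next put $L_S^0=a(W_S-EW_S)$, so that $\operatorname{avg}_SL_S^0=\sigma(G_0+H(x))$. If $S$ misses $J$, then $E[g_S\mid e_i^S]=ae_i^S$, and so $L_S=L_S^0$. In all cases $\|L_S-L_S^0\|^2=O(\mu)$. Lemma 2, the Cauchy–Schwarz inequality and (4) give

$$\|\operatorname{avg}_S(L_S-L_S^0)\|^2\le C\mu p\,E[2^I;\ S,S'\text{ both meet }J]\le C\mu p\,(E4^I)^{1/2}\,\frac{rh}d=o(\sigma^2c),$$

because $h/d=c/h$.

It remains to treat $R_S$. If $S$ misses $J$, the indicators of the datapoints lying in the leaf are i.i.d. Bernoulli($p$). They are independent of the labels and of all attributes outside $S$. So we may define $\sigma B=E[R_S\mid Y_1,\dots,Y_N]$, which is the same for all such $S$ and all $x$.

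If $S'$ misses $S\cup J$, then $R_{S'}-\sigma B$ has mean zero given the labels and the attributes in $S$. For large $d$ such an $S'$ exists for every $S$. Lemma 2 and (2) therefore give

$$E[R_S\,\sigma B]=E[R_SR_{S'}]=O(p^2\mu^2).$$

Taking $S$ disjoint from $J$ shows that $\sigma^2EB^2=O(p^2\mu^2)$, and hence $EB^2=O(p)$.

Thus $E[(R_S-\sigma B)(R_{S'}-\sigma B)]$ is always $O(4^Ip^2\mu^2)$, and it vanishes when $S'$ misses $S\cup J$. Its average over $S,S'$ is at most

$$Cp^2\mu^2\big(E[4^I;I\ge1]+rh/d\big)=O(p^2\mu^2c)=o(\sigma^2c).\qquad∎$$

**Randomness of the Sample:** Fix $m$, and let $x^1,\dots,x^m$ be independent uniform inputs.

**Lemma 4** *Given the inputs, the law of $(G_0,H(x^1)/\sqrt v,\dots,H(x^m)/\sqrt v)$ converges in probability to the standard normal law on $\mathbb R^{m+1}$.*

*Proof* The vector is a normalized, centered sum of $N$ copies of $Y(1,K_1,\dots,K_m)$, where $K_j=(K(X,x^j)-1)/\sqrt v$. By (3), $EK_j=0$ and $EK_j^2=1$. Also $EY=0$ and $E[YK_j]=O(h/(d\sqrt v))=O(d^{-1/2})$.

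For $i\ne j$, the mean square of $E_X[K_iK_j]$ over the inputs is
$$v^{-2}\sum_{A\ne\emptyset}w_{|A|}^4\le(h/d)^2/v=O(1/d).$$
The covariance matrix therefore tends to the identity in probability.

Bonami's inequality [18, Ch. 9] states that $(Ef^4)^{1/2}\le\sum_A3^{|A|}\hat f(A)^2$ for every function $f$ on the cube. It gives $(EK_j^4)^{1/2}\le(E4^I-1)/v=O(1)$. Lyapunov's central limit theorem now applies. ∎

**Randomness of the Trees:** The votes of one tree at different inputs are dependent, because their paths start together.

**Lemma 5** *Let $T$ be finite and $\tau=O(1)$. Given the sample and the inputs, the law of $\big(\sqrt{T/\nu}\,(V_T(x^j)-V(x^j))\big)_{j\le m}$ converges in probability to the standard normal law.*

*Proof* Conditionally, the $T$ vectors of votes are i.i.d. and bounded, and $T\nu=\nu^2/(\tau\sigma^2)\ge\mu/(Cp)\to\infty$. By Lindeberg's theorem it suffices to show that their covariance matrix, divided by $\nu$, tends to the identity in probability.

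The second moment of a vote at $x$ is $\operatorname{avg}_Sg_S(x)^2$. Its mean is $\nu+O(\mu h/d)$, and by Lemma 2 its variance is $O(\mu p)=o(\nu^2)$. Similarly, $EV(x)^2=O(\mu^2h^2/d^2+\mu p)=o(\nu)$.

For the mixed moment at two inputs $x,x'$, fix an integer $l$. Let $\Gamma$ be the set of attributes from the root down to, and including, the node at which the two paths part. Except on an event of probability at most $2^{-l}+lr/d$, the set $\Gamma$ exists, has at most $l$ elements and misses $J$. This exceptional event is independent of the sample. It therefore contributes at most $(2^{-l}+lr/d)\mu$ to the expected absolute value of the mixed moment.

Outside that event, given $\Gamma$, the two paths are independent uniform supersets of $\Gamma$ of size $h$. The conditional mixed moment is $V_\Gamma(x)V_\Gamma(x')$, where $V_\Gamma=\operatorname{avg}_{S\supseteq\Gamma}g_S$. Lemma 2, with (3) applied to the remaining attributes, gives
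$$EV_\Gamma^2=O(\mu^2h^2/d^2+2^l\mu p)=o(\nu).$$
Let $d\to\infty$ and then $l\to\infty$. ∎

**Proof of Theorem 1:** By Lemmas 3–5, the variables $V_T(x^j)/\sigma$ converge, jointly with the coordinates of the inputs in $J$, to
$$\sum_A\bar s_A\chi_A(x^j)+G+bG_j,\qquad j\le m,$$
where $G,G_1,\dots,G_m$ are independent standard normal variables. These limits have no atom at zero, so we may pass to the limit in (1).

Given $G$, the $m$ factors are independent. The limit is therefore the $m$-th moment of the conditional expectation in the theorem. Since $GE$ is bounded, convergence of all moments gives convergence in distribution.

For the parity target, conditioning on $\chi_J(X)=\pm1$ gives (7). If $s\to\infty$, then $\chi_J(X)V_T(X)/\sigma=(1+o(1))s+O_P(1)\to\infty$. ∎

**Proof of Corollary 1:** In both parts $h=O(\log d)$, so $c\to0$. Part (b) follows from (6) and (7) with $b=0$.

For (a), we may pass to subsequences and assume that either $h\to\infty$ or $h$ is constant. In the first case $s=O(2^{\Delta/2})\to0$, and Lemma 3 gives $V(x)/\sigma=G_0+o_P(1)$.

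Suppose $h$ is constant. Given the labels, the votes of the paths that miss $J$ have a common mean $\Psi$. Moreover, $g_{S'}$ is conditionally independent of $g_S$ when $S'$ misses $S\cup J$. Hence $E(V(x)-\Psi)^2=O(1/d)$. The Berry–Esseen theorem, applied given the labels, shows that
$$\Psi=2\Phi\big(G_0\sqrt{p/(1-p)}\big)-1+o(1).$$

In both cases $G_0$ is asymptotically standard normal, so $P[\operatorname{sgn}V(X)=\operatorname{sgn}G_0\neq0]\to1$. A constant classifier has error $1/2$. ∎

**Proof of Theorem 2:** Cutoffs for $V$ correspond to cutoffs for $\tilde V=(V/\sigma-G_0-B)/\sqrt v$. If $u=\infty$, Lemmas 3 and 4 show that the cutoff zero for $\tilde V$ attains the Bayes error in the limit.

Let $u<\infty$. The same lemmas with $m=2$ give the first two moments of $P_X[\chi_J(X)=\pm1,\ \tilde V(X)\le t]$. They show that it tends in probability to $\Phi(t\mp u)/2$. These functions of $t$ are monotone and their limits are continuous, so the convergence is uniform in $t$. The limiting error at cutoff $t$ is
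$$\tfrac{1-\theta}2+\tfrac\theta2[\Phi(t-u)+\Phi(-t-u)],$$
which is least at $t=0$. ∎

### 3.4 Sample Complexity

We now prove Theorem 3. To bound $N_\varepsilon$ from above we consider every sequence of sample sizes beyond the bound. To bound it from below, one bad sequence suffices.

**Heights up to Order $\sqrt d$:** Corollary 1(a) gives $\operatorname{err}(N)\to1/2$ along every sequence $N\to\infty$, which proves (a).

For (b), let $N_0$ be the claimed value and pass to a subsequence on which $c$ converges. We have $N_0/2^h=O(2^{-\Delta})\to0$. If $N/N_0\to y\in(0,\infty)$, then (6) and Theorem 1 give $\operatorname{err}(N)\to\Phi(-z_\varepsilon\sqrt y)$. If $N/N_0\to\infty$, then $s\to\infty$ by (5), and $\operatorname{err}(N)\to0$. This proves (b).

**Reduction for Taller Trees:** From now on $c\to\infty$, and $\rho=h/d$. By symmetry we may take $x=(1,\dots,1)$, so that the correct sign is positive.

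Let $D$ be the Hamming distance from $X$ to $x$, and let $Z=(d-2D)/\sqrt d$. Let $f$ and $f_h$ be the mass functions of $\mathrm{Bin}(d,1/2)$ and $\mathrm{Bin}(d-h,1/2)$. The kernel $K=K(X,x)$ is zero if $D>d-h$, and otherwise

$$K=\frac{f_h(D)}{f(D)}=\prod_{j=0}^{h-1}\Big(1+\frac{Z\sqrt d-j}{d-j}\Big).\tag{8}$$

It is nondecreasing in $Z$. Under the measure with density $K$, the variable $Z\sqrt d$ is $h$ plus a sum of $d-h$ fair signs.

Let $\kappa_j$ be the conditional mean, given $Z$, of a product of $j$ distinct attributes. Then $E[Y\mid Z]=\theta\kappa_k$. Multiplying such a product by the sum of all attributes gives $Z\sqrt d\,\kappa_j=j\kappa_{j-1}+(d-j)\kappa_{j+1}$. By induction,

$$|\kappa_k|\le C\big((1+|Z|)/\sqrt d\big)^k,\qquad\kappa_k=(Z/\sqrt d)^k+O(1/d).\tag{9}$$

The first bound implies $E[K|\kappa_k|]=O((c/d)^{k/2})=O(w)$.

Suppose $\rho\le\rho_0<1$. Then $EV=w_k\psi(\theta)\asymp w\mu$, while Lemma 2 and (3) give $\operatorname{Var}V\le C\mu((1+\rho_0)/2)^h$. Since $h\ge\sqrt d$ and $w\ge d^{-k/2}$, Chebyshev's inequality gives $\operatorname{err}(N)\to0$ whenever $\lambda\ge w^2$. If $\lambda<w^2$, write $K_i=K(X_i,x)$. Then (2) gives

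$$E|V/\lambda-M|\le\lambda=o(w),\qquad M=\frac1N\sum_iY_iK_i,\qquad EM\sim\theta w.\tag{10}$$

For the upper bounds it therefore suffices to show $M-EM=o_P(w)$.

**Heights up to Order $\sqrt{d\log d}$:** Let $c=O(\log d)$. Using $1+y\le e^y$ in (8) gives $K\le e^{\beta Z-\beta'}$, with $\beta=\sqrt c\,(1+O(h/d))$ and $\beta'=c/2+o(1)$. Hence $EK^\alpha\le Ce^{\alpha(\alpha-1)c/2}$ for $1<\alpha\le2$. Expanding the logarithm in (8) also gives $\log K=\sqrt c\,Z-c/2+o(1)$ for $|Z|=O(\sqrt{\log d})$.

The von Bahr–Esseen inequality [20] states that $E|\sum\xi_i|^\alpha\le2\sum E|\xi_i|^\alpha$ for independent centered $\xi_i$ and $1\le\alpha\le2$. Thus
$$E|M-EM|^\alpha\le CN^{1-\alpha}e^{\alpha(\alpha-1)c/2}.$$
Take $\alpha=2$ if $\gamma\le k$, and $\alpha=1+\sqrt{k/\gamma}$ otherwise. Since $w=d^{-k/2+o(1)}$, the right side is $o(w^\alpha)$ whenever $N\ge d^{\varphi(\gamma)+\delta}$ with $\delta>0$ fixed. This is the upper bound in (c).

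For the lower bound, fix $\delta\in(0,1)$ and put

$$z=\min\Big(2\sqrt c,\ \sqrt c+(1-\delta)\sqrt{2\log(1/w)}\Big),\qquad P_z=P[Z\ge z],\qquad K_0=e^{\sqrt c\,z-c/2-1}.$$

Then $K\ge K_0$ on $\{Z\ge z\}$. The normal approximation of binomial tails, valid for $z=o(d^{1/6})$ [13, Ch. VII], gives $P_z\asymp e^{-z^2/2}/z$. Choose

$$N=\Big\lfloor\frac{K_0^2P_z}{cw^2}\Big\rfloor\asymp\frac{\exp\big(c-(2\sqrt c-z)^2/2\big)}{cz\,w^2}.\tag{11}$$

This is polynomial in $d$, so (10) applies. Moreover, $NP_z\asymp e^{-(z-\sqrt c)^2}/(cz^2w^2)\to\infty$.

Given the distances, couple the labels with independent fair signs $Y_i'$ so that $E|Y_i-Y_i'|=\theta|\kappa_k|$. Then $M'=N^{-1}\sum Y_i'K_i$ is symmetric, and $V/\lambda=M'+O_P(w)$.

Erdős [11] showed that if $n$ of the weights are at least $K_0$, then a sum with fair signs lies in any open interval of length $2K_0$ with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}$. Here $n\ge NP_z/2$ with probability tending to one. For each fixed $y$,

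$$P[|M'|\le yw]\le\frac{C(1+yNw/K_0)}{\sqrt{NP_z}}+o(1)\le\frac{Cy}{\sqrt c}+o(1)\to0.$$

So $V$ and $M'$ have the same nonzero sign with probability tending to one, and $\operatorname{err}(N)\to1/2$.

As $\delta\to0$, the exponent of $d$ in (11) tends to $\varphi(\gamma)$, which exceeds $k$ when $\gamma>0$. When $\gamma=0$ we have $z=2\sqrt c$, and (11) is of order $d^ke^c/c^{k+3/2}$, which is again much larger than $d^k$. This proves (c).

**Greater Heights, Upper Bound:** Let $c/\log d\to\infty$ and $\rho\le\rho_0$. We truncate the likelihood ratio (8), as Chatterjee and Diaconis [8] do for importance sampling.

Put $\rho'=\rho+2\sqrt{k\log d/d}$. Hoeffding's inequality gives $E[K;\,Z>\rho'\sqrt d]\le d^{-2k}=o(w)$. The entropy bound $f(t)\ge e^{-d\Lambda(1-2t/d)}/(d+1)$ and the monotonicity of $K$ show that $K\le K_{\max}:=(d+1)e^{d\Lambda(\rho')}$ on $\{Z\le\rho'\sqrt d\}$. Since $EK=1$,
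$$E|M-EM|\le\sqrt{K_{\max}/N}+o(w).$$
We have $\Lambda(\rho')\sim\Lambda(\rho)$ and $d\Lambda(\rho)\ge c/2\gg\log d$. The right side is therefore $o(w)$ whenever $\log N\ge(1+\delta/2)d\Lambda(\rho)$.

**Greater Heights, Lower Bound:** We show that the nearest datapoint can decide the vote. Consider two choices:

1. $N=d^m$ with $m\ge1$ fixed, for any $\rho\le1$.
2. $N=\lceil e^{(1-\delta)d\Lambda(\rho)}\rceil$ with $0<\delta<1$, for $\rho\le\rho_0$.

Let $F$ be the distribution function of $f$. Write $D_i=F^{-1}(U_i)$ with independent uniform $U_i$, and draw the rest of each datapoint given $D_i$. Let $*$ be the index of the smallest $U_i$, and put $t=D_*$ and $\omega=1-2t/d$.

The variable $NU_*$ is asymptotically standard exponential, and $\omega\sqrt d\to\infty$ in probability. By the Chernoff and union bounds, $d\Lambda(\omega)\le\log(Nd)$ with probability tending to one. We work on this event.

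In the first case $\omega=o(\rho)$. In the second, $\Lambda(\rho)-\Lambda(\omega)\ge\delta\Lambda(\rho)/2$. Since $\Lambda(\rho)\ge\rho^2/2$ and $\Lambda'(\rho)\le C\rho$, this gives $\rho-\omega\ge\delta\rho/C$. In both cases $\omega$ is bounded away from 1.

For $1\le j\le\lceil1/\omega\rceil$, the ratio $f(t-j)/f(t-j+1)$ is at least $(1-\omega')/(1+\omega')$, where $\omega'=\omega+2\lceil1/\omega\rceil/d\sim\omega$. Each of these $f(t-j)$ is therefore at least $f(t)/C$. Hence
$$f(t)\le C\omega F(t-1)\le C\omega U_*.$$

If $t>d-h$, all leaves of $x$ are empty and $V=0$. Otherwise, for $j\ge t$ the successive ratios of $f_h$ are at most $(d-h-t)/t\le1-2(\rho-\omega)$. Given $U_*$, the other $U_i$ are uniform on $(U_*,1)$. So

$$E\Big[\sum_{i\ne*}\frac{K_i}{K_*}\,\Big|\,U_*\Big]\le\frac{Nf(t)}{1-U_*}\sum_{j\ge t}\frac{f_h(j)}{f_h(t)}\le C\,\frac{NU_*}{1-U_*}\,\frac\omega{\rho-\omega}.\tag{12}$$

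The fraction of paths whose leaf contains $X_i$ is $pK_i$. Thus, if $\sum_{i\ne*}K_i<K_*/2$, the leaves that contain only $X_*$ outvote all others, and $\operatorname{sgn}V=Y_*$. This event depends only on the $U_i$. Given them, $Y_*$ has mean $\theta\omega^k+O(1/d)$ by (9).

In the first case (12) tends to zero in probability and $\omega\to0$. So $\operatorname{err}(d^m)\to1/2$ for every $m$.

In the second case (12) is at most $1/4$ when $NU_*$ is below a small constant, and this has probability bounded away from zero. Then either $V=0$, or Markov's inequality shows that the nearest point decides with conditional probability at least $1/2$. Its label is wrong with probability at least $(1-\rho_0^k)/2-o(1)$. Thus $\liminf\operatorname{err}(N)>0$, which proves (d).

**The Best Height:** The expression in (b) equals $(z_\varepsilon/\theta)^2d^ke^c/c^k$. The function $e^c/c^k$ has its unique minimum at $c=k$ and tends to infinity as $c\to0$.

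In cases (a), (c) and (d), $N_\varepsilon/d^k\to\infty$. The same holds if $\Delta$ is bounded, because $N=\lceil d^{k+1/2}\rceil$ then gives $s\to0$ and $\operatorname{err}(N)\to1/2$. Every sequence of heights has a subsequence of one of these kinds. This completes the proof of Theorem 3. ∎

### 3.5 Practical Considerations

By Theorem 1 and (5), a finite ensemble has the same limit as the infinite one once $T\gg2^h$. At $h\sim\sqrt{kd}$ this is expensive. With a budget of $T=d^\beta$ trees, where $\beta>2k$, one can instead take $2^h\asymp T/\log d$. For the parity target, Theorem 1 then shows that $N\sim(z_\varepsilon/\theta)^2(d/\log_2T)^{2k}$ gives limiting expected error $\frac{1-\theta}2+\theta\varepsilon$.

The height $d/2$ maximizes the number of distinct paths, and was proposed in [12] for a variant that averages leaf frequencies. For the voting ensemble and the parity target it is a poor choice. By Theorem 3(d), the required sample size is exponential in $d$, with a base that tends to $3^{3/4}/2\approx1.14$ as $\varepsilon\to0$.

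Equal class probabilities are the only nontrivial case in the range of Theorem 1. If $E\eta$ is a fixed nonzero number, Lemmas 1 and 2 still hold. They give $EV(x)=\psi(E\eta)+o(\mu)$ and $\operatorname{Var}V(x)=O(\mu p)=o(\mu^2)$. The infinite ensemble then predicts the more likely class on almost all inputs.

## 4 Numerical Illustration

The numbers in this section are evaluations of the limit formulas, not simulations. We take a noise-free parity and $T=\infty$.

**Table 2** The limit of $GE$ near the critical height when $N/2^h\to\infty$. The values do not depend on $k$.

| $\bar\Delta$ | $\bar s$ | Probability of error $1/2$ | Mean | Standard deviation |
|---|---|---|---|---|
| $-4$ | 0.313 | 0.754 | 0.377 | 0.215 |
| $-2$ | 0.627 | 0.531 | 0.265 | 0.250 |
| $0$ | 1.253 | 0.210 | 0.105 | 0.204 |
| $2$ | 2.507 | 0.012 | 0.006 | 0.055 |

Six levels of height take the ensemble from failing on three samples in four to failing on about one in a hundred. In this window the mean describes no typical sample, since the limiting error is always 0 or $1/2$. The error of a single tree tends to $1/2$ in every row, so bounds in terms of the average tree error cannot distinguish the rows.

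The error remains random at the best height. For $k=1$, $h\sim\sqrt d$ and mean error $0.05$, formula (7) gives $0.019$ at $G=0$ and $0.147$ at $|G|=2$.

## 5 Discussion

Our analysis is restricted to two classes and independent uniform binary attributes, and Theorems 2 and 3 to the parity target. Theorem 3 also relies on empty leaves abstaining. Trees that fall back on the last nonempty node need a separate analysis when $N$ is much smaller than $2^h$. It would also be interesting to know whether a similar barrier holds for random forests of limited height that choose among a few candidate attributes at each node.

To conclude, the correlation that a shared sample creates between random decision trees does not fade as the sample grows. In the model studied here it sets a least usable height, and near that height it keeps the generalization error for a parity target from concentrating. Voting and averaging are often reported to perform alike [5]. For a parity of $k$ attributes with unlimited data and trees, averaging needs height $k$, while voting needs height about $2k\log_2d$.
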